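# SEQUENTIAL STOCHASTIC ASSIGNMENT WITH *k*-EXCHANGEABLE SUCCESS RATES

Claude

*Autonomous unpublished manuscript*

**Abstract**

Suppose that $n$ workers are assigned to $n$ sequentially arriving tasks, whose values are nonnegative, i.i.d., and independent of the workers' random success rates. Baharian, Khatibi and Jacobson showed that the greedy policy is optimal if the rates in each period are exchangeable given the past. We determine how far this hypothesis can be weakened, assuming only that all ordered $k$-tuples of rates have the same conditional law. For $2\le k\le\sqrt n$, the worst-case ratio of the optimal reward to the greedy reward is of order $\sqrt n/k$, and it is of order $(n/k^2)^{1/3}$ when the periods are i.i.d. For $k=1$ the orders are $n$ and $\sqrt n$. The ratio tends to 1 if and only if $k/\sqrt n\to\infty$, and equals 1 if and only if $k\ge n-1$. We also find the order of the best ratio for a policy that observes all rates but does not know their law. The main tool is a comparison inequality for expected maxima that is sharp up to a constant.

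*Keywords:* Sequential stochastic assignment; greedy policy; exchangeability; approximate inclusion–exclusion

2020 Mathematics Subject Classification: Primary 60G09; Secondary 90C40, 41A17

## 1. Introduction

In the sequential stochastic assignment problem (SSAP) of Derman, Lieberman and Ross [7], $n$ tasks with independent and identically distributed (i.i.d.) values arrive one at a time. Each is given on arrival to one of $n$ workers, and no worker is used twice. A worker with success rate $p$ earns $px$ from a task of value $x$. With fixed rates, the expected total reward is maximized by comparing each task value with a list of precomputed thresholds.

Variants of the SSAP have been applied to asset selling [2] and kidney allocation [15], and rates that are random but constant in time are treated in [12]. Baharian, Khatibi and Jacobson [3] let the rates change at every arrival. Their first theorem states that, if the rates are exchangeable given the past, then it is optimal to use the available worker with the highest current rate. This *greedy* policy needs no knowledge of the underlying distributions.

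In [3] the word 'exchangeable' is glossed as 'identically distributed', although the proof uses the stronger property. The two conditions are the ends of a scale. Call a random vector *$k$-exchangeable* if all ordered $k$-tuples of distinct coordinates have the same law (see [8] for $k=2$). Then $k=1$ is identical distribution and $k=n$ is exchangeability. A seller of $n$ assets may be able to confirm from data that all pairs or triples of prices behave alike, but can hardly confirm the symmetry of the whole joint law. We ask what such partial symmetry guarantees.

The table gives the worst-case ratio of the optimal expected reward to the reward of the policy named, up to absolute constant factors. Tasks are nonnegative and independent of the rates, and all $n$ rates are observed in each period.

| Policy and setting | $k=1$ | $2\le k\le\sqrt n$ |
|---|---|---|
| Greedy, rates $k$-exchangeable given the past | $n$ | $\sqrt n/k$ |
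| Greedy, rates also i.i.d. over time | $\sqrt n$ | $(n/k^2)^{1/3}$ |
| Best policy that does not know the law, first setting | $\sqrt n$ | $(n/k^2)^{1/3}$ |

For $\sqrt n\le k\le n-2$, the excess of each ratio over 1 is positive and decays exponentially in $k^2/n$. Thus the conclusion of [3, Theorem 1] can fail by a factor of order $n$ under identical distribution alone, and it holds asymptotically exactly when $k/\sqrt n\to\infty$.

The closest earlier result is the approximate inclusion–exclusion theorem of Linial and Nisan [13]; see also [10]. If two families of $m$ events agree on the probabilities of all intersections of at most $k\le\sqrt m$ events, then the probabilities of their unions differ by a factor $O(m/k^2)$, and this is best possible. That theorem bounds the greedy ratio by $O(n/k^2)$. We show that, when both families belong to one $k$-exchangeable vector and $k\ge2$, the correct factor is the square root of theirs. The matching example comes from a Markov-type inequality for nonnegative polynomials on the discrete cube.

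In related online problems, Kesselheim *et al.* [11] studied secretary problems in which any $k$ items arrive in a nearly uniform relative order. Abdallah and Wajc [1] studied the cost of not knowing the joint law in optimal stopping under limited independence. In both papers the weakened assumption concerns different arrivals, whereas here it concerns the workers within one period. Feldman and Molina [9] found the optimal ratio against the offline optimum for fully exchangeable weighted matching.

Section 2 defines the models, proves the comparison inequality and its sharpness, and then treats each model in turn. Section 3 gives concluding remarks and open questions.

## 2. Model description

Let $n\ge2$, $1\le k\le n$ and $[n]=\{1,\dots,n\}$. In period $t$ the decision maker observes the task value $X_t$ and the rate vector $P_t=(p_t(1),\dots,p_t(n))\in[0,1]^n$. An available worker $i$ is then chosen and earns $X_tp_t(i)$. The $X_t$ are i.i.d., nonnegative and independent of the rates, and are normalized to have mean 1. In all of our examples $X_t\equiv1$.

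Throughout, the conditional law of $P_t$ given $\mathcal F_{t-1}=\sigma(P_1,\dots,P_{t-1})$ is assumed to be $k$-exchangeable. Let $V^\phi$ be the expected total reward of a possibly randomized policy $\phi$, and let $V^*=\sup_\phi V^\phi$. Write $V^g$ for the reward of the greedy policy, with ties broken uniformly at random. Instances with $V^*=0$ are excluded. We study three models.

- **General model.** $R_{\rm gen}$ is the supremum of $V^*/V^g$ over all instances.
- **Stationary model.** $R_{\rm iid}$ is the same supremum over instances with $P_1,\dots,P_n$ i.i.d.
- **Law-free model.** $R_{\rm free}=\inf_\phi\sup V^*/V^\phi$, where the supremum is over all instances. Thus $\phi$ may depend on $n$ and $k$, but not on the instance.

Both $R_{\rm iid}$ and $R_{\rm free}$ lie between 1 and $R_{\rm gen}$. For $S\subseteq[n]$ put
$$f_t(S)=\mathbb E\Big[\max_{i\in S}p_t(i)\,\Big|\,\mathcal F_{t-1}\Big],\qquad f_t(\emptyset)=0.$$
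This set function is monotone and subadditive. Let $S_t$ be the set of workers available in period $t$. Given $\mathcal F_{t-1}$, the variables $S_t$, $X_t$ and $P_t$ are independent. Hence
$$V^\phi\le\sum_{t=1}^n\mathbb E f_t(S_t),\quad\text{with equality for the greedy policy.}\tag{1}$$

We write $a\asymp b$ if $a/b$ lies between two positive absolute constants. Define
$$\kappa(m)=\begin{cases}m,&k=1,\\ 1+\sqrt m/k,&k\ge2,\end{cases}\qquad \tau=\begin{cases}\sqrt n,&k=1,\\ 1+(n/k^2)^{1/3},&k\ge2.\end{cases}$$
The integer $m_*=\lceil n/(2\tau)\rceil$ satisfies
$$m_*\le\lceil n/2\rceil,\qquad n/m_*\asymp\kappa(m_*)\asymp\tau.\tag{2}$$

For a binary vector $Y$, let $N_S=\sum_{i\in S}Y_i$ and $Y_S=\prod_{i\in S}Y_i$. By inclusion–exclusion, $Y$ is $k$-exchangeable if and only if $\mathbb EY_S$ depends only on $|S|$ for $|S|\le k$. The $i$th unit vector is denoted by $e_i$.

### 2.1. Expected maxima

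By (1), the greedy policy can lose only by retaining a set of workers that is worse than another set of the same size. The following theorem limits the difference.

**Theorem 1.** *Let $(p(1),\dots,p(n))\in[0,1]^n$ be $k$-exchangeable, and let $f(S)=\mathbb E\max_{i\in S}p(i)$. If $|A|\le m\le|B|$, then $f(A)\le82\,\kappa(m)f(B)$.*

*Proof.* If $k=1$, then $f(A)\le m\,\mathbb Ep(1)\le mf(B)$. Let $k\ge2$. By monotonicity we may take $|A|=|B|=m$. Since $f(A)\le f(A\setminus B)+f(B)$ and $|A\setminus B|=|B\setminus A|$, it suffices to prove the bound with constant 81 for disjoint sets of size $m\ge1$. By integrating over $z$ with $Y_i=\mathbf 1\{p(i)>z\}$, it suffices to show that
$$\mathbb P(N_A>0)\le81\,\kappa(m)\,\mathbb P(N_B>0)\tag{3}$$
for every $k$-exchangeable binary vector $Y$.

Let $d=\lfloor k/2\rfloor+1$. For $x=2m\sin^2\theta$ with $0\le\theta\le\pi/2$, use the Fejér kernel to define
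$$h(x)=1-\Big(\frac{\sin d\theta}{d\sin\theta}\Big)^2=\frac2{d^2}\sum_{i,j=0}^{d-1}\sin^2((i-j)\theta).$$
This is a polynomial of degree $d-1$ in $x$, and $h(0)=0$. We claim that
$$\tfrac1{20}\min\{1,d^2x/m\}\le h(x)\le\min\{1,d^2x/m\},\qquad0\le x\le2m.\tag{4}$$
The upper bound follows from $|\sin j\theta|\le|j|\sin\theta$ and $\sum_{i,j}(i-j)^2=d^2(d^2-1)/6$. If $\theta\le\pi/(2d)$, then $|\sin j\theta|\ge(2/\pi)|j|\sin\theta$ for $|j|<d$, which gives $h(x)\ge d^2x/(2\pi^2m)$. If $\theta>\pi/(2d)$, then $d\sin\theta\ge\sqrt2$, so $h(x)\ge1/2$. This proves (4).

Put $q(x)=h(x)/x$ and $\omega=\min\{1,d^2/m\}$. By (4), $q(x)\le\omega$ and $h(x)\ge\omega/20$ for $1\le x\le2m$.

Let $N=N_A+N_B$ and $D=N_A-N_B$. The polynomial $Dq(N)$ has degree at most $k/2$ in $Y$. Its first two moments are therefore unchanged if the coordinates in $A\cup B$ are permuted uniformly at random. After such a permutation, $\mathbb E[D\mid N]=0$ and $\mathbb E[D^2\mid N]=N(2m-N)/(2m-1)\le N$. Consequently, for the original vector,
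$$\mathbb E[Dq(N)]=0,\qquad\mathbb E[D^2q(N)^2]\le\mathbb E[h(N)q(N)]\le\omega\,\mathbb Eh(N).$$

Set $b=\mathbb P(N_B>0)$ and $u=\mathbb E[h(N);N_B=0]$. On $\{N_B=0\}$ we have $Dq(N)=h(N)$, so $u=-\mathbb E[Dq(N);N_B>0]$. The Cauchy–Schwarz inequality gives $u^2\le b\,\omega(u+b)$, and hence $u\le2\sqrt\omega\,b$. Thus
$$\mathbb P(N_A>0,\,N_B=0)\le20u/\omega\le40b/\sqrt\omega\le80\,\kappa(m)\,b,$$
which implies (3). □

The proof that Theorem 1 is sharp uses the extremal growth property of the Chebyshev polynomial $T_k$ [14]. If $c$ is a real polynomial of degree at most $k$ and $0<\delta\le1/4$, then
$$\max_{[0,1]}|c|\le T_k\Big(\frac{1+\delta}{1-\delta}\Big)\max_{[\delta,1]}|c|\le e^{3k\sqrt\delta}\max_{[\delta,1]}|c|.\tag{5}$$
Let $\mathbb P_\rho$ and $\mathbb E_\rho$ refer to independent Bernoulli($\rho$) coordinates.

**Lemma 1.** *Let $A\subseteq[n]$, $|A|=m$ and $2\le k\le\sqrt m$. Suppose that $Q$ is a multilinear polynomial of degree at most $k$, that $Q\ge0$ on $\{0,1\}^n$, and that $\mathbb E_\rho Q=1$ for every $\rho\in[0,1]$. Then, with $C_1=392e^{14}$,*
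$$\Big|\sum_{i\in A}(Q(e_i)-1)\Big|\le C_1k\sqrt m.$$

*Proof.* The sum is a first derivative of $Q$. We bound each derivative by the derivative of twice its order, and iterate until the order exceeds $k$.

Let $\Phi(\alpha,\rho)$ be the value of $Q$ when the coordinates in $A$ equal $\alpha$ and the others equal $\rho$. For $\ell\ge1$ put
$$c_\ell(\rho)=(1-\rho)^\ell\,\partial_\alpha^\ell\Phi(\alpha,\rho)\big|_{\alpha=\rho},\qquad\Gamma_\ell=\max_{[0,1]}|c_\ell|^{1/\ell}.$$
Each $c_\ell$ has degree at most $k$, and $\Gamma_\ell=0$ for $\ell>k$. Since $Q(0)=\mathbb E_0Q=1$, the sum in the lemma is $c_1(0)$.

For $0<\rho<1$, the monic Krawtchouk polynomials $K_j$ are defined by
$$(1+(1-\rho)z)^x(1-\rho z)^{m-x}=\sum_{j\ge0}K_j(x)\frac{z^j}{j!}.$$
At $x=N_A$, the left side is the likelihood ratio for changing the Bernoulli parameter on $A$ from $\rho$ to $\rho+\rho(1-\rho)z$. Multiplying by $Q$, taking expectations and comparing coefficients gives
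$$\mathbb E_\rho[Q\,K_j(N_A)]=\rho^jc_j(\rho),\qquad j\ge1.\tag{6}$$
Differentiating the generating function in $z$ gives
$$K_{j+1}=(x-m\rho-j(1-2\rho))K_j-j(m-j+1)\rho(1-\rho)K_{j-1}.$$
So for $j\le m$ the zeros of $K_j$ are the eigenvalues of a real symmetric tridiagonal matrix. Its diagonal entries are within $j$ of $m\rho$, and its off-diagonal entries are at most $\sqrt{jm\rho}$ in absolute value. By Gershgorin's theorem, the zeros lie within $j+2\sqrt{jm\rho}$ of $m\rho$.

Fix $1\le\ell\le k$, so that $2\ell\le m$. Put
$$r=2\ell+2\sqrt{2\ell m\rho},\qquad W=\max\{|N_A-m\rho|-r,0\}.$$
Factoring $K_\ell$ and $K_{2\ell}$, and treating the cases $W>0$ and $W=0$ separately, we obtain
$$|K_\ell(N_A)|\le(W+2r)^\ell,\qquad W^{2\ell}\le K_{2\ell}(N_A)+(2r)^{2\ell}.$$
By hypothesis, $Q\,\mathrm d\mathbb P_\rho$ is a probability measure. Taking norms with respect to it and using (6) twice,
$$\rho\,|c_\ell(\rho)|^{1/\ell}\le\|W\|_\ell+2r\le\|W\|_{2\ell}+2r\le\rho\,\Gamma_{2\ell}+4r.$$

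Let $\delta=\ell^{3/2}/(4k^2)\le1/4$. For $\rho\ge\delta$,
$$r/\rho\le8k^2\ell^{-1/2}+4\sqrt2\,k\sqrt m\,\ell^{-1/4}\le14\,k\sqrt m\,\ell^{-1/4}.$$
This bounds $|c_\ell|^{1/\ell}$ on $[\delta,1]$. Applying (5) and taking $\ell$th roots yields
$$\Gamma_\ell\le\exp(2\ell^{-1/4})\big(\Gamma_{2\ell}+56\,k\sqrt m\,\ell^{-1/4}\big).$$
Iterate over $\ell=1,2,4,\dots$ until $2\ell>k$. Since $\sum_{j\ge0}2^{-j/4}<7$, we get $\Gamma_1\le392e^{14}k\sqrt m$. □

Put $\varepsilon_m=2C_1/\kappa(m)$, and let $U_A$ be the uniform law on $\{e_i:i\in A\}$. The next theorem shows that a small contamination makes $U_A$ $k$-exchangeable, however many coordinates lie outside $A$.

**Theorem 2.** *Let $A\subseteq[n]$ have size $m\ge1$, and suppose that $\varepsilon_m\le1/2$. Then there is a probability measure $\nu$ on $\{0,1\}^n$ such that*
$$\mu_A=(1-\varepsilon_m)U_A+\varepsilon_m\nu$$
*is $k$-exchangeable.*

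*Proof.* It suffices to find a $k$-exchangeable law that gives mass at least $(1-\varepsilon_m)/m$ to each $e_i$ with $i\in A$. For $k=1$, give mass $1/(m+1)$ to each of these vectors and to the indicator of $[n]\setminus A$.

Let $k\ge2$. The hypothesis implies that $k\le\sqrt m$. Put $M=C_1k\sqrt m$ and $\sigma=\sum_{i\in A}\delta_{e_i}$. Let $\mathcal H$ be the span of the functions $y_S-y_T$ with $|S|=|T|\le k$. We claim that $\sigma+M\nu'$ annihilates $\mathcal H$ for some probability measure $\nu'$.

If not, these measures define a compact convex set of linear functionals on $\mathcal H$ that misses 0. By separation, some $H\in\mathcal H$ satisfies
$$\sum_{i\in A}H(e_i)+M\min_{\{0,1\}^n}H>0.$$
Now $H\ne0$ and $\mathbb E_\rho H=0$ for all $\rho$. Hence $\min H<0$, and we may rescale so that $\min H=-1$. Then $Q=1+H$ contradicts Lemma 1, which proves the claim.

The law $(\sigma+M\nu')/(m+M)$ is therefore $k$-exchangeable. It has the required masses because $m/(m+M)\ge1-C_1k/\sqrt m\ge1-\varepsilon_m$. □

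The separation step is the usual duality between polynomials and laws with prescribed low-order marginals; compare [4], [13]. Under $\mu_A$,
$$\mathbb P(N_A>0)\ge\tfrac12,\qquad\mathbb P(N_S>0)\le\frac{|S\cap A|}m+\varepsilon_m\quad\text{for all }S\subseteq[n].\tag{7}$$
Taking $S$ disjoint from $A$ shows that Theorem 1 is sharp up to a constant whenever $2m\le n$. (If $\varepsilon_m>1/2$, then $\kappa(m)$ is bounded and sharpness is trivial.)

### 2.2. The general model

The example in the next proof offers small rewards that lead the greedy policy to use up a set $A$. It then offers a large reward that is rarely available outside $A$.

**Theorem 3.** *For $1\le k\le n$, $R_{\rm gen}\asymp\kappa(n)$. The lower bound holds even when $P_1,\dots,P_n$ are required to be independent.*

*Proof.* All policies have $n-t+1$ workers available in period $t$. So (1) and Theorem 1, applied to the conditional laws, give $R_{\rm gen}\le82\kappa(n)$.

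For the lower bound let $m=\lfloor n/9\rfloor$. We may assume that $m\ge1$ and $\varepsilon=\varepsilon_m\le1/2$, since otherwise $\kappa(n)$ is bounded. Fix $A$ of size $m$, and put $s=\lfloor1/(2\varepsilon)\rfloor\ge1/(4\varepsilon)$. Define independent rate vectors as follows.

- For $t\le8m$, let $P_t$ be $1/(nm)$ times the coordinatewise maximum of $s$ independent samples from $\mu_A$.
- Let $P_{8m+1}$ have law $\mu_A$.
- Let all later rates be 0.

Each of these vectors is $k$-exchangeable. A policy can avoid $A$ for the first $8m$ periods, so $V^*\ge1/2$ by (7).

Consider the greedy policy in a period $t\le8m$ with $|S_t\cap A|\ge m/s$. With probability $(1-\varepsilon)^s\ge1/2$, all $s$ samples come from the component $U_A$. Given this, every rate outside $A$ is 0, while some available member of $A$ has a positive rate with probability at least $1-(1-1/s)^s>1/2$. Hence a member of $A$ is used with conditional probability at least $1/4$. By coupling with independent trials and Chebyshev's inequality,
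$$\mathbb P\big(|S_{8m+1}\cap A|\ge m/s\big)\le\mathbb P\big(\mathrm{Bin}(8m,\tfrac14)<m\big)\le2/m.$$

The first $8m$ periods pay at most $1/m$ in total. Using (7) and $1/m\le\varepsilon$, we get
$$V^g\le\frac1m+\frac2m+\frac1s+\varepsilon\le8\varepsilon.$$
Therefore $V^*/V^g\ge1/(16\varepsilon)\asymp\kappa(n)$. □

### 2.3. The stationary model

When the periods are i.i.d., a large set of valuable workers takes a long time to use up, and the greedy policy profits from it in the meantime. This lowers the exponent.

**Theorem 4.** *For $1\le k\le n$, $R_{\rm iid}\asymp\tau$.*

*Proof.* Let $m=m_*$. Here $f_t=f$ is deterministic and does not depend on $t$. Put $b=\min_{|B|=m}f(B)$. At least $n/2$ periods have $|S_t|\ge m$, so $V^g\ge nb/2$. For $t\le m$, Theorem 1 gives
$$f([n])\le f(S_t)+f([n]\setminus S_t)\le f(S_t)+82\kappa(m)b.$$
Take expectations under the greedy policy and average over these $m$ periods. This gives $f([n])\le V^g/m+82\kappa(m)b$, so
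$$V^*\le nf([n])\le\big(n/m+164\kappa(m)\big)V^g.$$
The upper bound now follows from (2).

For the lower bound we may assume that $\varepsilon=\varepsilon_m\le1/2$, since otherwise $\tau$ is bounded. Fix $A$ of size $m$ and let $\eta=1/(2n)$. Put $P_t=\xi_tY^{(t)}$, where all factors are independent, $Y^{(t)}$ has law $\mu_A$, and $\xi_t$ equals 1 with probability $\eta$ and $\eta^2$ otherwise.

Whenever $Y^{(t)}=e_i$ and $i$ is available, the greedy policy uses $i$. Each $i\in A$ is therefore available in period $t$ with probability at most $(1-1/(2m))^{t-1}$. By (1), (7) and $\mathbb E\xi_t\le2\eta$,
$$V^g\le2\eta(2m+n\varepsilon).$$

Compare the following policy for the first $n-m$ periods. It uses an available member of $A$ with rate 1 if there is one, and otherwise uses a worker outside $A$. In each of these periods, all of $A$ is available with probability at least $1-n\eta=1/2$. Hence $V^*\ge(n-m)\eta/4$. Since $n-m\ge n/3$,
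$$\frac{V^*}{V^g}\ge\frac n{24(2m+n\varepsilon)}\asymp\tau.\qquad\square$$

**Remark 1.** The proofs of Theorems 3 and 4 apply to every rule for breaking ties.

### 2.4. The law-free model

The greedy policy does not use the law of the rates. When $k=o(\sqrt n)$, another policy with this property has a worst-case ratio of smaller order. It is the only policy constructed here that needs the rates of workers who have already been assigned.

**Theorem 5.** *For $1\le k\le n$, with all $n$ rates observed in each period, $R_{\rm free}\asymp\tau$.*

*Proof.* Let $m=m_*$. For the lower bound, again assume that $\varepsilon_m\le1/2$. For each $A$ of size $m$, consider the instance in which all rates vanish except in period $n-m+1$, when their law is $\mu_A$. Then $V^*\ge1/2$. Under a fixed policy $\phi$, the law of the $m$-element set $S_{n-m+1}$ does not depend on $A$. Averaging (7) over $A$ shows that $V^\phi\le m/n+\varepsilon_m$ for some $A$. The lower bound follows from (2).

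For the upper bound we construct a policy. For each integer $r\ge0$ with $2^{r+2}m<n$, let phase $r$ consist of the periods with
$$2^{r+2}m<|S_t|\le2^{r+3}m.$$
The phases occur in decreasing order of $r$. They cover all but the last $\min\{n,4m\}$ periods, in which the policy is greedy.

Before period 1, choose disjoint sets $B_r$ of sizes $2^rm$ uniformly at random, one for each phase. Give each member of $B_r$ an independent uniform label in $\{1,\dots,2^{r+2}\}$. In period $t$ of phase $r$, proceed as follows.

1. Let $H_t$ be the set of workers already nominated $2^{r+2}$ times in this phase. Nominate the worker with the highest rate in $[n]\setminus H_t$, available or not, breaking ties by index.
2. Toss a fair coin. Assign the nominee if the coin shows heads, the nominee is in $B_r$, and its number of nominations in this phase now equals its label.
3. Otherwise assign the best worker in $W_t=S_t\setminus(B_0\cup\dots\cup B_r)$.

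Phase $r$ has at most $2^{r+2}m$ periods, so $|H_t|\le m$. Also $|W_t|>2^{r+2}m-2^{r+1}m\ge m$. Until phase $r$ ends, a member of $B_r$ can be used only at the one nomination that matches its label. The policy is therefore feasible.

Let $v_t$ be its expected reward in a period $t$ of phase $r$. Nominations depend only on the rates. Given all rates and task values, step 2 thus assigns the nominee with probability
$$\frac12\cdot\frac{2^rm}n\cdot\frac1{2^{r+2}}=\frac m{8n}.$$
Hence $v_t\ge\frac m{8n}\mathbb Ef_t([n]\setminus H_t)$. Step 3 is always used on tails, so also $v_t\ge\frac12\mathbb Ef_t(W_t)$. Theorem 1 gives $f_t(H_t)\le82\kappa(m)f_t(W_t)$, and therefore
$$\mathbb Ef_t([n])\le\big(8n/m+164\kappa(m)\big)v_t.$$
The left side bounds the expected reward of every policy in period $t$. In each of the final greedy periods, Theorem 1 bounds the corresponding ratio by $82\kappa(4m)$. Summing over $t$ and using (2) completes the proof. □

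### 2.5. The threshold for optimality

Theorems 3–5 show that the three ratios are bounded when $k\ge\sqrt n$. To find how fast they approach 1, we use two published results, in which all constants are positive and absolute.

**(a)** For $1\le k\le n$ there is a polynomial $h$ of degree at most $k$ with $h(0)=0$ and $|h(s)-1|\le C_2e^{-c_2k^2/n}$ for $s=1,\dots,n$. This is the symmetrized form of the small-error approximation of OR due to Buhrman *et al.* [5].

**(b)** A polynomial of degree at most $d\le N$ that is bounded by 1 in absolute value at $0,1,\dots,N$ is bounded by $a_0e^{b_0d^2/N}$ on $[0,N]$ (Coppersmith and Rivlin [6]).

The upper bound below follows from (a) by the method of [13]. The lower bound requires a further construction, and its combination of (b) with (5) follows [5].

**Theorem 6.** *Let $R$ be any of $R_{\rm gen}$, $R_{\rm iid}$ and $R_{\rm free}$. Then $R=1$ if and only if $k\ge n-1$. Moreover, there are absolute constants $c,C>0$ such that, for $\sqrt n\le k\le n-2$,*
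$$c\,e^{-Ck^2/n}\le R-1\le C\,e^{-ck^2/n}.$$

*Proof.* If $k\ge n-1$, then $f_t(S)$ depends only on $|S|$, and (1) gives $R=1$.

*Upper bound.* Take $h$ from (a), and put $\zeta=C_2e^{-c_2k^2/n}$. For a $k$-exchangeable binary vector and $|A|=|B|$,
$$(1-\zeta)\mathbb P(N_A>0)\le\mathbb Eh(N_A)=\mathbb Eh(N_B)\le(1+\zeta)\mathbb P(N_B>0).$$
If $\zeta\le1/2$, integration over level sets and (1) give $R\le1+4\zeta$. If $\zeta>1/2$, then $R\le82\kappa(n)\le164<328\zeta$.

*Reduction for the lower bound.* Let $Y$ be a $k$-exchangeable binary vector, and put $f(S)=\mathbb P(N_S>0)$. Let $\bar f(j)$ be the average of $f$ over sets of size $j$, and suppose that
$$\Delta=\frac1n\sum_{j=1}^n\big(f([j])-\bar f(j)\big)>0.$$
We claim that $R\ge1+\Delta$.

Relabel the coordinates of $Y$ by a fixed permutation. Independently in each period, let $P_t$ be a copy of the relabelled vector with probability $\eta$, and 0 otherwise. Consider a policy that takes an available worker of rate 1 whenever there is one, and until then retains the relabelled sets $[n],[n-1],\dots$ in turn. It shows that $V^*\ge\eta(1-\eta)^n\sum_jf([j])$.

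Under a fixed policy $\phi$, the set $S_t$ agrees with the set left after $t-1$ zero vectors, except with probability at most $n\eta$. The law of the latter set does not depend on the relabelling. Averaging over relabellings shows that one of them has $V^\phi\le\eta\big(\sum_j\bar f(j)+n^2\eta\big)$. Now let $\eta\to0$ and use $\sum_j\bar f(j)\le n$. These instances are stationary and $\phi$ is arbitrary, so the claim holds for all three ratios.

*An example for every $k\le n-2$.* Let $Y$ be uniform on $\{0,1\}^n$, conditioned on $N_{[n-1]}$ being odd. Any $n-2$ coordinates are independent fair bits. We have $f(S)=1$ if $S\supseteq[n-1]$, and $f(S)=1-2^{-|S|}$ otherwise. Thus
$$\Delta=(n-1)2^{1-n}/n^2\ge4^{-n}.$$
This proves that $R>1$. For any fixed $c_3>0$, it also proves the stated lower bound when $k>c_3n$.

*An example for $\sqrt n\le k\le c_3n$.* The small constant $c_3$ is chosen below. In this range $n\ge c_3^{-2}$, so we may assume that $n\ge8$. Put $a=\lfloor n/4\rfloor$. Let $u\in\mathbb R^n$ consist of $n-2a$ zeros, then $a$ entries $+1$, then $a$ entries $-1$. Write $u(S)=\sum_{i\in S}u_i$ and $D(y)=\sum_iu_iy_i$.

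Let $\lambda_1,\dots,\lambda_{n-1}$ satisfy
$$\sum_s|\lambda_s|=1,\qquad\sum_s\lambda_sq(s)=0\quad\text{for all polynomials $q$ of degree less than }k.\tag{8}$$
Choose $s$ with probability $|\lambda_s|$. Then draw $Y$ with density
$$1+\operatorname{sgn}(\lambda_s)\frac{nD(y)}{2s(n-s)}$$
relative to the uniform law on vectors with exactly $s$ ones. This is a probability density, because $D$ has mean 0 under that law and $|D|\le\min\{s,n-s\}$.

Write $\mathbb E^{(s)}$ for expectation under that uniform law, and $(x)_j$ for the falling factorial. For $1\le|S|=j<n$, conditioning on the coordinates in $S$ being all 1, or all 0, gives
$$\mathbb E^{(s)}[D\,Y_S]=u(S)\frac{(s)_j(n-s)}{(n)_{j+1}},\qquad\mathbb E^{(s)}[D;\,N_S>0]=u(S)\frac{s\,(n-s)_j}{(n)_{j+1}}.$$
After division by $s(n-s)$, the first expression is a polynomial of degree at most $j-1$ in $s$. By (8), the perturbation contributes nothing to $\mathbb EY_S$ when $j\le k$, so $Y$ is $k$-exchangeable. The second expression gives
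$$f(S)-\bar f(j)=\frac{u(S)}{2(n-1)}\sum_s\lambda_s\psi_j(s),\qquad\psi_j(s)=\frac{(n-s-1)_{j-1}}{(n-2)_{j-1}}.$$

The numbers $u([j])$ are nonnegative, sum to $a^2$, and vanish unless $n/2<j<n$. For such $j$ we have $\psi_j(1)=1$ and $0\le\psi_j(s+1)\le\psi_j(s)/2$ for $1\le s\le n-2$. Hence $\psi=a^{-2}\sum_{j<n}u([j])\psi_j$ satisfies $\psi(1)=1$ and $0\le\psi(s)\le2^{1-s}$ for $s\in[n-1]$, and
$$\Delta=\frac{a^2}{2n(n-1)}\sum_s\lambda_s\psi(s).$$
By linear programming duality, the maximum of the last sum subject to (8) is
$$\gamma=\min_{\deg q<k}\ \max_{s\in[n-1]}|\psi(s)-q(s)|.$$
Since $a\ge n/8$, we can arrange that $\Delta\ge\gamma/128$.

It remains to bound $\gamma$. Let $\ell=\lceil Kk^2/n\rceil$, where $K\ge1$ is a large absolute constant. Given $K$, choose $c_3$ so small that $\ell\le(n-2)/4$ and $k\le n/2$ throughout the range.

Suppose that $\gamma\le2^{-\ell}$. Then a minimizing $q$ has $q(1)\ge1/2$, and $|q|\le2^{1-\ell}$ at the integers of $[\ell+1,n-1]$. This interval has length at least $n/2$. Apply (b) on it, and then (5) on $[1,n-1]$ with $\delta=\ell/(n-2)$. Since $k^2/n\le\ell/K$,
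$$\tfrac12\le q(1)\le2a_0\exp\Big(\ell\Big(-\ln2+\frac{2b_0}K+\frac5{\sqrt K}\Big)\Big).$$
As $\ell\ge K$, this is false when $K$ is large enough. Therefore $\gamma>2^{-\ell}\ge2^{-2Kk^2/n}$, which completes the proof. □

**Corollary 1.** *Let $k=k(n)$ and $n\to\infty$. Each of the three ratios stays bounded if and only if $\liminf k/\sqrt n>0$, and tends to 1 if and only if $k/\sqrt n\to\infty$.*

*Proof.* The first statement follows from Theorems 3–5. The second follows from Theorem 6, because each ratio is nonincreasing in $k$. □

## 3. Conclusion

For nonnegative tasks independent of the rates, we have determined how much of the exchangeability assumed in [3, Theorem 1] is needed. Exact optimality of the greedy policy on all instances requires $k\ge n-1$, whereas asymptotic optimality requires only $k/\sqrt n\to\infty$. No other policy that ignores the law of the rates has a lower threshold. Below the threshold, the worst-case ratio has been found up to absolute constants in each of the three models.

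Several questions remain. The constant in Lemma 1 is large and has not been optimized, so the resulting lower bounds for $k\ge2$ describe orders of growth and say little about small instances. Sharp constants would be of interest, as would an explicit form of the law in Theorem 2. We also do not know whether the upper bound in Theorem 5 can be attained when only the rates of available workers are observed.
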